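# Neural Feedback Laws of Polylogarithmic Size for Nonconvex Stochastic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-horizon stochastic optimal control problems are studied without convexity, nondegeneracy of the noise, or any hypothesis on the optimal solution. For analytic data, sigmoidal networks with two hidden layers and size polynomial in $\log(1/\varepsilon)$ are shown to provide $\varepsilon$-optimal closed-loop controls, although the optimal ones may be discontinuous. Deeper networks have size polynomial also in the state dimension $d$, when the data have short descriptions and the horizon and the numbers of control and noise variables are fixed. The proof identifies a property that dynamic programming preserves in place of smoothness: fast approximability by rational functions. Two lower bounds complete the analysis. One hidden layer may require $\varepsilon^{-\Omega(d)}$ units, even for a bilinear system with strongly convex costs, which disproves a bound of Gnecco and Sanguineti. At any fixed depth, the exponent of $\log(1/\varepsilon)$ must grow exponentially with the horizon, as it does in our upper bound.

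**Keywords:** stochastic optimal control, dynamic programming, neural networks, rational approximation, depth separation.

## 1 Introduction

Reservoirs, inventories, portfolios and communication networks are all operated by deciding in stages while random events unfold. The best decision rule is rarely available explicitly, so it is common to search among rules computed by neural networks. One would then like to know, from the dynamics and the costs alone, how large a network has to be.

Gnecco and Sanguineti [11] proposed an answer for bilinear systems with strongly convex costs. Their plan is to propagate smoothness through Dynamic Programming (DP) and then apply Barron's approximation theory [2]. This would give a loss $O(n^{-1/2})$ with one hidden layer of $n$ units. However, minimization creates singularities, and degenerate noise does not remove them. We show that this happens even under the hypotheses of [11], and that it invalidates the rate. Two questions remain: which regularity does DP preserve, and which networks can exploit it?

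We prove that DP preserves fast approximability by rational functions, and that two hidden layers can exploit it. For analytic data, the loss decays like $\exp(-cn^{\alpha})$ for some $\alpha>0$. For $\mathcal C^\infty$ data, it decays faster than every power of $n$. The depth two is optimal, and so is the order $2^{\Theta(N)}$ of $1/\alpha$ in the horizon $N$. For bilinear systems with quadratic costs, a third hidden layer makes the size linear in the state dimension.

Available guarantees for neural control mostly involve the approximability of the unknown policy [14], or assume a Fourier condition on it, as in the recent rate $n^{-1/2}$ of [13]. Guarantees derived from the data use a large discount rate [10], convexity [12], or finitely many controls [15], and give sizes polynomial in $1/\varepsilon$. Some of them allow high-dimensional noise or an infinite horizon, which we do not treat. Polylogarithmic sizes are known for analytic targets [19] and for targets with prescribed point or edge singularities [18]; see [4] for rational approximation near known singular curves. We know of no earlier polylogarithmic bound for general nonconvex problems with degenerate noise, where the singularities come from alternating minima and integrals. Even one integration can lead out of the subanalytic class [5].

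Several ideas are borrowed. Measuring regularity by algebraic approximability, so that it survives minimization, is due to Yomdin [25]. We use Newman's approximation of the sign function [20], which was applied to closure properties in [3] and to networks in [23]. Computing with roots through their symmetric functions is classical; see [1] for a recent use. Our main technical contribution is closure under integration with only a polynomial increase in complexity.

Section 2 states the problem. Section 3 presents the regularity theory, and Section 4 its consequences for networks, together with the lower bounds. Section 5 is a discussion. The longer proofs are in the Appendix.

## 2 The control problem

Consider the system

$$x_{t+1}=f_t(x_t,u_t,\xi_t),\qquad t=0,\dots,N-1,$$

where states, controls and noises range over compact boxes of dimensions $d,m,r\ge1$. After rescaling, these are $I^d$, $I^m$ and $I^r$, with $I=[-1,1]$, and $f_t$ takes values in $I^d$. The vectors $x_0,\xi_0,\dots,\xi_{N-1}$ are independent. The law $\mu_0$ of $x_0$ is arbitrary and may be a point mass. A closed-loop control function is *admissible* if it is a Borel map $g_t:I^d\to I^m$.

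**Problem SOCP.** *Minimize, over admissible $g=(g_0,\dots,g_{N-1})$, the cost*

$$J(g)=\mathbb E\Big\{\sum_{t=0}^{N-1}h_t(x_t,g_t(x_t),\xi_t)+h_N(x_N)\Big\}.$$

The data $f_t,h_t,h_N$ are bounded by some $\Lambda\ge2$ and are $\Lambda$-Lipschitz for the maximum norm. The DP equations are $J_N^\circ=h_N$ and

$$Q_t(x,u)=\mathbb E\{h_t(x,u,\xi_t)+J^\circ_{t+1}(f_t(x,u,\xi_t))\},\qquad J_t^\circ(x)=\min_{u\in I^m}Q_t(x,u).\tag{1}$$

By induction, $J_t^\circ$, $Q_t$ and the expression in braces are Lipschitz with constant $\Gamma:=\Lambda^{N+2}$. Telescoping gives the standard formula for the loss in performance (cf. [16]):

$$\mathcal L(g):=J(g)-\mathbb E J_0^\circ(x_0)=\sum_{t=0}^{N-1}\mathbb E\{Q_t(x_t,g_t(x_t))-J_t^\circ(x_t)\}.\tag{2}$$

Here the states are generated by $g$, and every term is nonnegative.

Our controllers depend on $\mu_0$, but the bounds on their size do not. Some dependence is unavoidable: for the one-stage cost $-u^2-xu$ on $I^2$, every continuous controller loses at least $1$ at some initial state.

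## 3 A regularity preserved by dynamic programming

In what follows, $K\ge2$ is an integer, and "within $\delta$" refers to the supremum norm. The letters $C,c$ denote positive absolute constants, which may change between occurrences.

**Definition 3.1** *A complex polynomial has* size $K$ *if it is computed by a program of at most $K$ steps such that:*

- *each step produces a variable, a constant, or the sum or product of two earlier results;*
- *each result has degree at most $K$, and the moduli of its coefficients sum to at most $2^K$.*

*A* fraction of size $K$ *on a set $S$ is a quotient $a/b$ of polynomials of size $K$ with $|b|\ge2^{-K}$ on $S$. It is* real *if the programs use real constants and $b>0$ on $S$.*

Size $K$ implies every larger size. By the quotient rule, a fraction of size $K$ on a cube $I^D$ is bounded by $4^K$ and is $2^{5K}$-Lipschitz.

The next theorem treats the three operations of DP. Its bounds do not depend on the number $D$ of parameters.

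**Theorem 3.1** *Let $R(x,y)$ be a real fraction of size $K$ on $I^D\times I^m$, and let $R_*(x)=\min_{y\in I^m}R(x,y)$.*

*(i) The function $\int_{I^m}R(x,y)\,dy$ is within $2^{-K}$ of a real fraction of size $K^{C^m}$ on $I^D$.*

*(ii) The same holds for $R_*$.*

*(iii) For every probability measure $\nu$ on $I^D$ there is a map $g:I^D\to I^m$, whose components are real fractions of size $K^{C^m}$, such that*

$$\int\big[R(x,g(x))-R_*(x)\big]\,d\nu(x)\le2^{-K}.$$

To iterate this result we need only a description of the data to some accuracy $\eta\in(0,1)$.

**Assumption 3.1** *The integer $K\ge d+\log_2(1/\eta)$ has the following properties.*

*(i) The costs $h_t,h_N$ and the components of $f_t$ are within $\eta$ of real fractions of size $K$.*

*(ii) There are probability densities $\hat p_t$ on $I^r$ that are real fractions of size $K$ and satisfy $|\mathbb E\varphi(\xi_t)-\int\varphi\hat p_t|\le\eta$ for every $1$-Lipschitz $\varphi$.*

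We write $A=C^{N(m+r)}$, with $C$ a sufficiently large absolute constant.

**Theorem 3.2** *Let Assumption 3.1 hold, and let $0\le t<N$. Then $J_t^\circ$ and $Q_t$ are within $6N\Gamma\eta$ of real fractions of size $K^A$. Moreover, for every probability measure $\nu$ on $I^d$ there is an admissible $g_t$, whose components are real fractions of size $K^A$, such that*

$$\int\big[Q_t(x,g_t(x))-J_t^\circ(x)\big]\,d\nu(x)\le13N\Gamma\eta.$$

## 4 Suboptimal control by neural networks

**Definition 4.1** *A* network *with $\ell$ hidden layers alternates $\ell+1$ affine maps with $\ell$ componentwise applications of $\sigma(v)=1/(1+e^{-v})$. It has* size $n$ *if it has at most $n$ hidden units and all its weights and biases have modulus at most $2^n$.*

The bound on the weights ensures that polynomially many bits describe the network to accuracy $2^{-n}$. The following lemma translates between fractions and networks. Analogues for deep ReLU networks are in [23].

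**Lemma 4.1** *Let $K>d$.*

*(i) A real fraction of size $K$ on $I^d$ is within $2^{-K}$ of a network with two hidden layers and size $K^{Cd}$. It is also within $2^{-K}$ of a network of unrestricted depth and size $K^C$.*

*(ii) A scalar network on $I^d$ with $\ell\ge1$ hidden layers and size $K$ is within $2^{-K}$ of a rational function of degree at most $K^{C\ell}$ without poles on $I^d$. For fixed $\ell$, this is a real fraction of size polynomial in $K$.*

Our main result follows.

**Theorem 4.1** *Let $0<\varepsilon<1$, and let Assumption 3.1 hold with $\eta=\varepsilon/(15N^2\Gamma)$. For every initial law there are admissible networks $\tilde g_0,\dots,\tilde g_{N-1}$ with $\mathcal L(\tilde g)\le\varepsilon$. They can be chosen*

*(i) with two hidden layers and size $K^{dA}$, or*

*(ii) with unrestricted depth and size $K^{A}$.*

**Proof.** We proceed forward in time. Once $\tilde g_0,\dots,\tilde g_{t-1}$ are chosen, let $\nu$ be the resulting law of $x_t$, and take $g_t$ from Theorem 3.2. Approximate its components within $\eta$ by Lemma 4.1(i), and divide them by $1+\eta$. The resulting network $\tilde g_t$ is admissible and within $2\eta$ of $g_t$. The $t$-th term of (2) is therefore at most $13N\Gamma\eta+2\Gamma\eta\le\varepsilon/N$. The size bounds follow after enlarging the constant in $A$. □

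**Corollary 4.1** *Put $B=d(d+m+r)A$. Suppose that the data are real analytic on their closed cubes, and that each $\xi_t$ has either such a density or finite support. Then, for every initial law, loss $\varepsilon$ is achieved with two hidden layers and size*

$$O\big((\log(1/\varepsilon))^{B}\big).$$

*If "analytic" is replaced by $\mathcal C^s$, $s\ge1$, the size is $O(\varepsilon^{-B/s})$.*

**Proof.** By the theorems of Bernstein and Jackson, the data and the densities are within $\eta$ of polynomials of degree $k=O(\log(1/\eta))$ and $k=O(\eta^{-1/s})$, respectively. These polynomials are uniformly bounded, so their coefficients are $2^{O(k)}$. Computing them monomial by monomial gives size $O(k^{d+m+r})$.

An approximate density is made nonnegative by adding its error bound, and is then normalized. An atom is replaced by a product of Cauchy kernels of width $\eta^2$, normalized on $I^r$. This has size $O(\log(1/\eta))$ and transport error $O(\eta^2\log(1/\eta))$. Thus Assumption 3.1 holds with $K=O(k^{d+m+r})$, and Theorem 4.1(i) applies. □

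The implied constants are uniform over data with a common bound on a fixed complex neighbourhood, or in $\mathcal C^s$.

The exponent in Theorem 4.1(ii) does not involve $d$. Fix $m,r,N$ and noise laws as in the analytic case of the corollary. Let the data be polynomials of fixed degree, with $\log\Lambda$ polynomial in $d$, or networks of fixed depth and size polynomial in $d$ (Lemma 4.1(ii)). Then the controllers have size polynomial in $d$ and $\log(1/\varepsilon)$ jointly. For bilinear systems with quadratic costs, more is true.

**Theorem 4.2** *Fix $m,r,N$ and noise laws with analytic densities or finite supports. There is a constant $B'$ with the following property. For every $d$, if each $f_t$ is affine in each of $x,u,\xi$ separately and the costs are quadratic, then, for every initial law, loss $\varepsilon<1$ is achieved with three hidden layers and size*

$$B'\big(d+(\log_2(\Lambda/\varepsilon))^{B'}\big).$$

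**Proof.** Constants here may depend on $m,r,N$ and the noise laws. The cost from stage $t$ onward is a polynomial $\sum_\alpha c_\alpha(x_t)v^\alpha$ of degree at most $4N$ in $v=(u_t,\xi_t,\dots,u_{N-1},\xi_{N-1})$. It has $O(1)$ coefficients $c_\alpha$, each quadratic in $x_t$. Since the cost is bounded by $(N+1)\Lambda$, we have $|c_\alpha|\le\Lambda'/2$ on $I^d$ for some $\Lambda'=O(\Lambda)$.

Hence $Q_t(x,u)=\Lambda'\mathcal Q(c(x)/\Lambda',u)$, where $\mathcal Q(c,u_t)$ is obtained from $\sum_\alpha c_\alpha v^\alpha$ by alternating expectations and minima. This function is Lipschitz and does not depend on $d$. Replace the noise laws as in Corollary 4.1, and apply Theorem 3.1 and Lemma 4.1(i). As in Theorem 4.1, we obtain an admissible two-hidden-layer network in the variables $c$, of size $n_0=(\log_2(2\Lambda/\varepsilon))^{O(1)}$. It minimizes $\mathcal Q$ up to $\varepsilon/(2N\Lambda')$ on average under the law of $c(x_t)/\Lambda'$.

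This network is $2^{O(n_0)}$-Lipschitz, so its inputs are needed only to accuracy $2^{-O(n_0)}$. Each $c_\alpha/\Lambda'$ is an affine function plus a combination of $d$ squares of unit linear forms, with coefficients $O(d)$. By (9) in the Appendix, one further layer of $O(d)$ units supplies these inputs, with weights $2^{O(n_0+\log d)}$. We conclude by (2), again proceeding forward in time. □

The next theorem shows that the second hidden layer cannot be removed, whatever the activations and weights. Its proof adds a rank argument to Daniely's use of spherical harmonics [6]. Other lower bounds with unrestricted weights are in [8, 9, 17].

**Theorem 4.3** *For every odd $d\ge7$ there is a two-stage problem with $m=r=1$, bilinear dynamics and strongly convex polynomial costs, which satisfies [11, Assumption 3.1] for every $s$ and has the following property for a suitable initial law. If $g$ is admissible, $\mathcal L(g)\le\varepsilon\le1$, and $g_0(x)=\sum_{i=1}^n\varrho_i(\langle a_i,x\rangle)$ with locally bounded Borel functions $\varrho_i$, then*

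$$n\ge\frac12\Big(\frac{c}{d^{13}\varepsilon}\Big)^{(d-5)/20}.$$

For $d\ge47$ this contradicts the rate $n^{-1/2}$ in [11, Theorems 4.2 and 4.3]. The gap is in the proof of [11, Theorem 3.2]. The mixed term $\nabla J^\circ_{t+1}\cdot\nabla^2_{2,1}f_t$ appears in formula (28) there but is missing from the matrix (34), and it can destroy convexity.

Finally, the exponent $B$ in Corollary 4.1 is $2^{O(N)}$ for fixed $d,m,r$. This order cannot be improved at any fixed depth. The proof combines the recursive halving of [7, 21] with oscillation counting [22].

**Theorem 4.4** *Let $N\ge2$, and let $\varepsilon$ be sufficiently small in terms of $N$. There is a problem with $d=2$, $m=r=1$, noise uniform on $\{-1,1\}$, and polynomial data bounded by $6$ on the complex polydisc of radius $2$, with the following property for a suitable initial law. If $\mathcal L(g)\le\varepsilon$ and $g_0$ is a network with $\ell\ge1$ hidden layers and size $n$, then*

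$$n\ge(\log(1/\varepsilon))^{c\,2^N/\ell}.$$

*With data bounded in $\mathcal C^s$ instead, and $\varepsilon$ small in terms of $N$ and $s$, one can force $n\ge\varepsilon^{-c\min\{1,\,2^N/s\}/\ell}$.*

## 5 Discussion

Smoothness of the data does yield fast neural approximation, as [11] anticipated, and convexity is not needed for it. What the solution inherits is rational approximability. The first hidden layer forms a numerator and a denominator, and the second divides them.

The growth of the exponent with the horizon is caused by degeneracy. If the next state has a density that is analytic in $(x,u)$, with uniform bounds, then $Q_t$ is analytic with a bound linear in $N$. Only Theorem 3.1(iii) is then needed, and the exponent is independent of $N$.

Our results concern existence and do not address training. The exponents are large, and we have not tried to reduce them. The exponent for two hidden layers depends on $d$, and the bounds polynomial in $d$ require $m,r,N$ to be fixed. The optimal dependence on $m$ and $r$ remains open.

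## Appendix

We write $\mathrm{poly}(K)$ for a positive quantity bounded by $K^C$. Since $K$ may always be enlarged, a statement with accuracy $2^{-K}$ also provides any accuracy $2^{-\mathrm{poly}(K)}$. Three lemmas precede the proof of Theorem 3.1.

**Lemma A.1** *The following operations turn objects of size $K$ into objects of size $\mathrm{poly}(K)$.*

*(a) Extracting the coefficient of a power of one variable from a polynomial, or homogenizing a polynomial to degree $K$.*

*(b) Substituting fractions on $S$ into a fraction on $S'$, when the substituted values lie in $S'$. This includes sums and products of $K$ fractions, and division by a fraction of modulus at least $2^{-K}$.*

*(c) Writing the real part of a fraction on a real set as a real fraction.*

*(d) Forming $\sum_jR(x,z_j(x))$ on $S$. Here the $z_j(x)$ are the roots of a monic polynomial of degree $n\le K$ whose coefficients are fractions on $S$, and $R$ is a fraction on $\{(x,z_j(x)):x\in S,\ 1\le j\le n\}$.*

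**Proof.** The sum of the moduli of the coefficients is a submultiplicative norm. Hence substituting polynomials into a program keeps the size polynomial.

(a) Interpolate at the $(K+1)$-th roots of unity. The homogeneous parts of $a(y)$ are the coefficients of $a(sy)$ with respect to $s$.

(b) At most $2K$ variables occur in the outer fraction $a/b$. Write the inner fractions as $P_i/P_0$, where $P_0$ is the product of their denominators. Substitute $(P_0,P_1,\dots)$ into the homogenizations of $a$ and $b$. The new denominator has modulus at least $|P_0|^K2^{-K}\ge2^{-\mathrm{poly}(K)}$.

(c) Split every step into real and imaginary parts, and use $\operatorname{Re}(a\bar b)/|b|^2$.

(d) By (b), we may treat the coefficients of the monic polynomial as variables. Let $M$ be its companion matrix, and let $R=a/b$. The sum equals

$$\frac{\operatorname{tr}\big(a(x,M)\operatorname{adj}b(x,M)\big)}{\det b(x,M)}.$$

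The denominator has modulus $\prod_j|b(x,z_j)|\ge2^{-nK}$. Run the programs for $a$ and $b$ on matrices. Each intermediate matrix has degree at most $K$ and total coefficient norm at most $2^K(2n)^K$. The Faddeev–LeVerrier recursion then computes the adjugate and the determinant in $n$ rounds, dividing only by integers. Each round adds at most $K$ to the degree and multiplies the norm by at most $2^{\mathrm{poly}(K)}$. □

The second lemma is Newman's construction [20], adapted to the sectors

$$\Sigma_K=\{z\in\mathbb C:\ 2^{-K}\le|z|\le2^K,\ |\operatorname{Re}z|\ge|z|/K\}.$$

**Lemma A.2** *There is an odd fraction $H_K$ of size $\mathrm{poly}(K)$ on $\mathbb R\cup\Sigma_K$, real on $\mathbb R$, such that $0\le H_K\le1$ on $[0,\infty)$ and $|H_K(z)-\operatorname{sgn}\operatorname{Re}z|\le2^{-K}$ on $\Sigma_K$.*

**Proof.** Put

$$\Pi(z)=\prod_{j=-K}^K(z+2^j)^{8K^2},\qquad H_K(z)=\frac{\Pi(z)-\Pi(-z)}{\Pi(z)+\Pi(-z)}.$$

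By symmetry, assume $\operatorname{Re}z\ge0$. Then $|\Pi(z)|\ge1$, and $H_K=(1-\beta)/(1+\beta)$ with $\beta=\Pi(-z)/\Pi(z)$. Every factor of $\beta$ has modulus at most $1$, and $0\le\beta\le1$ for real $z$. For $z\in\Sigma_K$, choose $j$ with $2^j/|z|\in[1/2,2]$. Then

$$\Big|\frac{2^j-z}{2^j+z}\Big|^2=1-\frac{4\cdot2^j\operatorname{Re}z}{|2^j+z|^2}\le1-\frac1{2K},$$

so $|\beta|\le e^{-2K}$. This gives the error bound. In both cases the denominator has modulus at least $1/2$. □

We write $\chi_K=(1+H_K)/2$ for the corresponding approximate step function. The third lemma merges formulas of which only a majority are valid at each point.

**Lemma A.3** *Let $a_i,b_i$, $1\le i\le M\le K$, be polynomials of size $K$. Let $F:I^D\to\mathbb R$ and $2^{-K}\le\delta\le1$. Suppose that, at each $x\in I^D$, at least $3M/4$ indices satisfy $|b_i|\ge2^{-K}$ and $|a_i/b_i-F|\le\delta$. Then $F$ is within $51\delta$ of a real fraction of size $\mathrm{poly}(K)$ on $I^D$.*

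**Proof.** Call those indices good at $x$. Define

$$v_i=\frac{\operatorname{Re}(a_i\bar b_i)}{|b_i|^2+2^{-5K}},\qquad w_i=\frac1M\sum_j\Big(1+\Big(\frac{v_i-v_j}{16\delta}\Big)^2\Big)^{-1},\qquad \hat F=\frac{\sum_iw_i^{10K}v_i}{\sum_iw_i^{10K}}.$$

All $|v_i|$, and $|F|$, are at most $2^{7K}$. A good index has $|v_i-F|\le2\delta$, and hence $w_i\ge\frac34\cdot\frac{16}{17}>0.7$. An index with $|v_i-F|>50\delta$ has $w_i\le\frac14+\frac1{10}=0.35$. Therefore

$$|\hat F-F|\le50\delta+M2^{-10K}2^{7K+1}\le51\delta.$$

Since $\sum_iw_i^{10K}\ge2^{-10K}$, Lemma A.1 bounds the size of $\hat F$. □

**Proof of Theorem 3.1.** We first take $m=1$.

*Part (i).* Put $F(x)=\int_IR(x,y)\,dy$ and $\delta=2^{-K-8}$. We shall evaluate $F$ by residues. The difficulty is to decide, by a rational formula, on which side of the real axis a pole lies.

*Step 1: passing to the real line.* With $y(s)=2s/(1+s^2)$ and $\kappa(s)=(1-s^2)/(1+s^2)$,

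$$F(x)=\int_{\mathbb R}R(x,y(s))\,|\kappa(s)|\,\frac{ds}{1+s^2}.$$

Replacing $|\kappa|$ by $\kappa H_{3K+10}(\kappa)$ changes this integral by at most $\pi4^K2^{-3K-10}\le\delta$. Write $R(x,y)\,\kappa H_{3K+10}(\kappa)$ as a real fraction $a/b$ in $(x,y,\kappa)$, of degree at most $e$, and put $n=2e+2$. Define

$$q(x,s)=\frac{(1+s^2)^e\,a(x,y(s),\kappa(s))}{b(x,0,-1)},\qquad p(x,s)=\frac{(1+s^2)^{e+1}\,b(x,y(s),\kappa(s))}{b(x,0,-1)}.$$

These are real polynomials in $s$, with $p$ monic of degree $n$ and $\deg q\le n-2$. For some $K_1=\mathrm{poly}(K)$ with $K_1\ge n$, their coefficients are fractions of size $K_1$ on $I^D$, and for real $s$,

$$p\ge2^{-K_1}(1+s^2)^{n/2},\qquad |q|\le2^{K_1}(1+s^2)^{n/2-1}.\tag{3}$$

Moreover $|F-\int_{\mathbb R}q/p|\le\delta$. From now on we suppress $x$ in $p$ and $q$.

*Step 2: separating the poles.* Let $\tau=\delta2^{-3K_1-2}/(8n)$ and $\lambda\in\{\tau,2\tau,\dots,8n\tau\}$. By (3), replacing $p$ by $p+\lambda$ changes the integral by at most $\pi\lambda2^{3K_1}\le\delta$.

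Call $\lambda$ good for $x$ if $|p(w)+\lambda|\ge\tau/2$ at every zero $w$ of $p'$. Each $w$ excludes at most one value, so at least $7/8$ of the values are good. For good $\lambda$, the roots $z_1,\dots,z_n$ of $p+\lambda$ satisfy

$$\prod_{j\ne k}|z_j-z_k|=\prod_j|p'(z_j)|=n^n\prod_{p'(w)=0}|p(w)+\lambda|\ge(\tau/2)^n.$$

Cauchy's root bound gives $|z_j|\le2^{\mathrm{poly}(K)}$. Consequently,

$$2^{-\mathrm{poly}(K)}\le|z_j-z_k|,\ |p'(z_j)|\le2^{\mathrm{poly}(K)}\qquad(j\ne k).\tag{4}$$

No root is real, and the residues of $q/(p+\lambda)$ sum to zero. Hence

$$\int_{\mathbb R}\frac{q}{p+\lambda}\,ds=\pi i\sum_j\operatorname{sgn}(\operatorname{Im}z_j)\,\frac{q(z_j)}{p'(z_j)}.\tag{5}$$

*Step 3: recognizing the upper half-plane.* Let $M=8n^2$ and $\omega=e^{i\theta}$, where $\theta\in\{\pi l/(M+1):1\le l\le M\}$. For good $\lambda$, call $\theta$ good if

$$|\operatorname{Re}(\omega(z_j-z_k))|\ge\frac{|z_j-z_k|}{M+1}\qquad\text{for all }j\ne k.\tag{6}$$

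Each pair excludes an open arc of angles modulo $\pi$, of length at most $\pi/(M+1)$, and thus at most one $\theta$. So, for each $x$, a proportion at least $(7/8)^2>3/4$ of the pairs $(\lambda,\theta)$ are good. The roots are closed under conjugation, so (6) also holds for $\bar\omega$.

We compare the ranks of a root in the two mirror directions $\omega$ and $\bar\omega$. With $\operatorname{sgn}0=0$, set

$$\rho(z)=\sum_k\big[\operatorname{sgn}\operatorname{Re}(\bar\omega(z-z_k))-\operatorname{sgn}\operatorname{Re}(\omega(z-z_k))\big].$$

Let $\psi(v)=\sum_k\operatorname{sgn}(v-\operatorname{Re}(\omega z_k))$. Conjugation symmetry gives

$$\rho(z_j)=\psi(\operatorname{Re}(\omega\bar z_j))-\psi(\operatorname{Re}(\omega z_j)).$$

Both arguments are jump points of the nondecreasing function $\psi$, and their difference is $2\sin\theta\,\operatorname{Im}z_j$. Thus

$$|\rho(z_j)|\ge2,\qquad \operatorname{sgn}\rho(z_j)=\operatorname{sgn}\operatorname{Im}z_j.\tag{7}$$

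*Step 4: a rational formula.* Let $H=H_{K_2}$, where $K_2=\mathrm{poly}(K)$ is sufficiently large, and define

$$\hat\rho(z)=\sum_k\big[H(\bar\omega(z-z_k))-H(\omega(z-z_k))\big],\qquad G_{\lambda,\theta}=\pi i\sum_jH(\hat\rho(z_j))\frac{q(z_j)}{p'(z_j)}.$$

Suppose that $(\lambda,\theta)$ is good for $x$. By (4) and (6), each argument of $H$ in $\hat\rho(z_j)$ lies in $\{0\}\cup\Sigma_{K_2}$. Hence $|\hat\rho(z_j)-\rho(z_j)|\le2n2^{-K_2}\le1/2$. By (7), $\hat\rho(z_j)$ also lies in $\Sigma_{K_2}$, and $H(\hat\rho(z_j))$ is within $2^{-K_2}$ of $\operatorname{sgn}\operatorname{Im}z_j$. The residues are bounded by $2^{\mathrm{poly}(K)}$, independently of $K_2$. So $G_{\lambda,\theta}$ is within $\delta$ of (5), and within $3\delta$ of $F(x)$.

Let $S$ be the set of $x$ for which a given pair is good. Lemma A.1(d), with parameters $(x,z)$, shows that $\hat\rho$ is a fraction of size $\mathrm{poly}(K)$ on $\{(x,z):x\in S,\ p(z)+\lambda=0\}$. Parts (b) and (d) of that lemma, together with (4), then show that $G_{\lambda,\theta}$ is a fraction of size $\mathrm{poly}(K)$ on $S$. Lemma A.3 merges these $64n^3$ formulas into one real fraction on $I^D$, with error at most $153\delta<2^{-K}$.

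*Part (ii).* Put $\delta=2^{-K-3}$, $\gamma=2^{-5K}\delta$, $\zeta=2^{-20K}$ and $\chi=\chi_{20K}$. For $|v|\le4^K$, let

$$V(x,v)=\int_I\chi(v-R(x,y))\,dy.$$

After rescaling $v$, part (i) gives a real fraction $\hat V$ within $\zeta$ of $V$.

If $v\le R_*(x)-\delta$, then $\hat V\le3\zeta\le\gamma/4$. If $v\ge R_*(x)+2\delta$, then $\hat V\ge3\gamma/4$, because $R(x,\cdot)\le R_*(x)+\delta$ on an interval of length $\gamma$. Thus $\chi(\gamma/2-\hat V)$, which lies in $[0,1]$, is within $\zeta$ of the indicator of $\{v<R_*(x)\}$ outside an interval of length $3\delta$. It follows that

$$-4^K+\int_{-4^K}^{4^K}\chi\big(\gamma/2-\hat V(x,v)\big)\,dv$$

is within $4\delta$ of $R_*(x)$. A second application of (i), with accuracy $\delta$, proves the claim.

*Part (iii).* Keep $\delta,\zeta,\chi$, and put

$$G(x,v)=\min_{-1\le y\le v}R(x,y)-R_*(x),\qquad v\in I.$$

By (ii) and the substitution $y=-1+(v+1)(y'+1)/2$, some real fraction $\hat G$ of size $\mathrm{poly}(K)$ is within $\zeta$ of $G$. For $0<\lambda\le\delta$, let $g_\lambda(x)$ be the smallest $y\in I$ with $R(x,y)\le R_*(x)+\lambda$. Then $g_\lambda(x)=-1+\operatorname{meas}\{v:G(x,v)>\lambda\}$. The function

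$$\bar g_\lambda(x)=-1+\int_I\chi(\hat G(x,v)-\lambda)\,dv$$

takes values in $I$ and satisfies

$$|\bar g_\lambda(x)-g_\lambda(x)|\le2\zeta+\operatorname{meas}\{v:|G(x,v)-\lambda|\le2\zeta\}.$$

Average over $\lambda\in(0,\delta]$ and integrate with respect to $\nu$. By Fubini's theorem, some $\lambda$ satisfies $\int|\bar g_\lambda-g_\lambda|\,d\nu\le2\zeta+8\zeta/\delta$.

Approximate this $\bar g_\lambda$ within $\zeta$ by (i), and divide by $1+\zeta$. The result is a real fraction $g$ with values in $I$ and $\int|g-g_\lambda|\,d\nu\le12\zeta/\delta$. Its mean excess cost is at most $\delta+2^{5K}\cdot12\zeta/\delta\le2^{-K}$.

*Several variables.* Apply the scalar results with accuracy $\delta'=2^{-K-m-2}$. Successive integrations produce an error of at most $2^m\delta'$.

For (ii), let $R_m=R$, and let $R_{j-1}$ approximate $\min_{y_j}R_j$ within $\delta'$. Then $|R_0-R_*|\le m\delta'$.

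For (iii), choose $g_1,\dots,g_m$ in this order, applying the scalar result to $R_j(x,g_1(x),\dots,g_{j-1}(x),\cdot)$. The $\nu$-mean of $R_j(x,g_1,\dots,g_j)$ exceeds that of $R_{j-1}(x,g_1,\dots,g_{j-1})$ by at most $2\delta'$. The total excess is at most $3m\delta'\le2^{-K}$.

In all three cases, the size is raised to an absolute power $O(m)$ times. □

**Proof of Theorem 3.2.** Let $\hat h_t,\hat f_t,\hat p_t$ be given by Assumption 3.1. After division by $1+\eta$, the map $\hat f_t$ takes values in $I^d$ and is within $2\eta$ of $f_t$. Set $\hat J_N=\hat h_N$. Going backward, use Lemma A.1 and Theorem 3.1 to choose $\hat Q_t$ within $\eta$ of

$$\int_{I^r}\big(\hat h_t+\hat J_{t+1}\circ\hat f_t\big)\hat p_t\,d\xi,$$

and $\hat J_t$ within $\eta$ of $\min_u\hat Q_t$. Each stage raises the size to a power $C^{m+r}$.

Let $e_t=\|\hat J_t-J_t^\circ\|_{\sup}$. The expression in parentheses differs from the one in braces in (1) by at most $\eta+e_{t+1}+2\Gamma\eta$. Changing the noise law in (1) costs at most $\Gamma\eta$. So both $\|\hat Q_t-Q_t\|_{\sup}$ and $e_t$ are at most $e_{t+1}+5\Gamma\eta$. Since $e_N\le\eta$, both are at most $6N\Gamma\eta$.

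Finally, apply Theorem 3.1(iii) to $\hat Q_t$. The mean excess is at most $\eta$ for $\hat Q_t$, and hence at most $\eta+12N\Gamma\eta$ for $Q_t$. □

**Proof of Lemma 4.1.** We may assume that $K$ exceeds an absolute constant.

(i) Let the fraction be $a/b$, so that $|a|\le2^K$ and $2^{-K}\le b\le2^K$. We first show that one hidden layer can divide.

The function $\Phi(v)=e^v\sigma'(e^v)$ has integral $1/2$. In the strip $|\operatorname{Im}v|\le\pi/4$ it is analytic and bounded by $Ce^{-|\operatorname{Re}v|}$. Its Fourier transform is therefore $O(e^{-\pi|\omega|/4})$, and Poisson summation (cf. [24]) gives, for all real $v$,

$$\Big|\frac1K\sum_{j\in\mathbb Z}\Phi(v+j/K)-\frac12\Big|\le Ce^{-\pi^2K/2}.$$

Take $v=\ln b$, discard the terms with $|j|>6K^2$, and multiply by $2a/b$. With $t_j=e^{j/K}$, we obtain

$$\Big|\frac ab-\frac2K\sum_{|j|\le6K^2}t_j\,a\,\sigma'(t_jb)\Big|\le C2^{-5K}.\tag{8}$$

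Each summand is within $\delta t_j^2a^2$ of $[\sigma(t_j(b+\delta a))-\sigma(t_jb)]/\delta$. Taking $\delta=2^{-\mathrm{poly}(K)}$ gives a layer of $O(K^2)$ units with inputs $(a,b)$ and error at most $2^{-K-1}$. Its weights and its Lipschitz constant are at most $2^{\mathrm{poly}(K)}$. It remains to supply $a$ and $b$ to accuracy $2^{-\mathrm{poly}(K)}$.

As in [19], we produce polynomials by finite differences. We use

$$\Big|v-\frac{e^{\delta v}-1}{\delta}\Big|\le\delta v^2\quad(|\delta v|\le1),\qquad |e^v-e^\beta\sigma(v-\beta)|\le e^{2v-\beta}.\tag{9}$$

Substitute $(e^{\delta x_i}-1)/\delta$ for each $x_i$, with a new $\delta=2^{-\mathrm{poly}(K)}$. Then $a$ and $b$ become combinations of at most $(K+1)^d$ exponentials $e^{\delta\langle\alpha,x\rangle}$, with coefficients of total modulus at most $2^K(2/\delta)^K$. The second inequality, with $\beta=\mathrm{poly}(K)$, replaces each exponential by one unit. This proves the first assertion.

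For the second, (9) realizes a copy, a sum or a product of numbers bounded by $2^{K+1}$ with $O(1)$ units, accuracy $2^{-\mathrm{poly}(K)}$ and weights $2^{\mathrm{poly}(K)}$. Simulate the programs for $a$ and $b$ with one layer per step, copying the inputs and the earlier results. This uses $O(K^2)$ units. Errors grow by a factor of at most $2^{K+3}$ per step, so an accuracy $2^{-\mathrm{poly}(K)}$ per operation suffices.

(ii) Let $L=CK^2$. Clipping the argument of $\sigma$ by $v\mapsto(|v+L|-|v-L|)/2$ changes its value by at most $e^{-L}$. Replace each $|w|$ in this formula by $wH_{4L}(w)$. On $[-L-1,L+1]$, Bernstein's theorem approximates $\sigma$ within $2^{-L}$ by a polynomial of degree $O(L^2)$. Composition gives a fraction $\hat\sigma$ of size $\mathrm{poly}(K)$ within $C2^{-L}$ of $\sigma$ on $[-2^L,2^L]$.

Replace $\sigma$ by $\hat\sigma$ throughout the network. All arguments stay below $(2K+1)2^K$ in modulus. Errors grow by a factor of at most $2K2^K$ in each of the $\ell\le K$ layers, so the final error is at most $2^{-K}$. Each layer multiplies the degree by $\mathrm{poly}(K)$. The statement on size follows from Lemma A.1(b). □

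**Proof of Theorem 4.3.** Write $d=2k+1$ and $x=(y,z,w)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$. In this proof the boxes are not rescaled, and $|\cdot|$ is the Euclidean norm. Let the noises be uniform on $I$, and set

$$f_0=(y,z,u),\qquad f_1=(y,z,1+wu+\xi),$$

$$h_0=\tfrac12u^2-2u\langle y,z\rangle+10k|x|^2,\qquad h_1=u^2+\tfrac12|x|^2,\qquad h_2=|x|^2.$$

The control sets are $U_0=[-k-1,k+1]$ and $U_1=I$. The state sets are $I^d$ and its successive images, $I^{2k}\times U_0$ and $I^{2k}\times[-k-1,k+3]$. The second derivative of $h_0$ in a direction $(\dot x,\dot u)$ is at least

$$\dot u^2-4\sqrt{2k}\,|\dot u||\dot x|+(18k-2)|\dot x|^2\ge\tfrac12\dot u^2+(2k-2)|\dot x|^2.$$

So all the costs are strongly convex.

*The optimal solution.* Direct minimization gives $g_1^\circ=-w/(1+w^2)$ and

$$J_1^\circ=\tfrac32(|y|^2+|z|^2)+\tfrac12w^2+\frac1{1+w^2}+\tfrac13,$$

which is not convex at $w=0$. Up to a function of $x$, we have $Q_0=\psi(u)-2u\langle y,z\rangle$, where

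$$\psi(u)=u^2+\frac1{1+u^2},\qquad \psi''(u)=\frac{12u^2+6u^4+2u^6}{(1+u^2)^3}\ge\min\{u^2,1\}.$$

Hence $g_0^\circ=\phi(\langle y,z\rangle)$, where $\phi$ is the inverse of $\psi'/2$. The function $\phi$ is odd and continuous. For $u\ge0$ we have $u-1<\psi'(u)/2\le2u^3$, so

$$(v/2)^{1/3}\le\phi(v)<v+1\qquad(v\ge0).\tag{10}$$

Both optimal controls are thus continuous and interior. All items of [11, Assumption 3.1] hold, with the permitted value $\eta_t=0$ in item (vii).

*From loss to control error.* This step plays the role of [11, Theorem 3.3]. Let $e=g_0-g_0^\circ$ and $\Delta=Q_0(x,g_0(x))-J_0^\circ(x)$. At least half of any interval of length $|e|/2$ lies outside $(-|e|/8,|e|/8)$. Taylor's formula with integral remainder, restricted to the first half of the segment from $g_0^\circ$ to $g_0$, gives

$$\Delta\ge\frac{|e|}2\cdot\frac{|e|}4\min\Big\{\frac{e^2}{64},1\Big\}.$$

So $e^2\le\sqrt{512\Delta}+8\Delta$. By (2) and Jensen's inequality, $\mathbb Ee^2\le31\sqrt\varepsilon$.

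*The rank argument.* Under $\mu_0$, let $w=0$, and let $y,z$ be independent and uniform on the unit sphere of $\mathbb R^k$. Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$. Its dimension satisfies $D_l\ge\binom{l+k-2}{k-2}\ge(l/k)^{k-2}$.

Each term of $g_0$ is invariant under the rotations of $y$ fixing one axis and the rotations of $z$ fixing another. Its projection on $\mathcal H_l\otimes\mathcal H_l$ is therefore a multiple of a product of two zonal harmonics. Thus the projection of $g_0$, viewed as a $D_l\times D_l$ matrix, has rank at most $n$. By the Funk–Hecke formula, the projection of $g_0^\circ$ is a scalar $\lambda_l$ times the identity. The squared distance between the two projections is at least $\lambda_l^2(D_l-n)$.

Put $L=\lceil k(2n)^{1/(k-2)}\rceil$, so that $D_l\ge2n$ for $l\ge L$. Then

$$\mathbb Ee^2\ge\frac12\sum_{l\ge L}\lambda_l^2D_l=\frac12\min_{\deg P<L}\mathbb E\big[(\phi-P)(\langle y,z\rangle)\big]^2.$$

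The density of $\langle y,z\rangle$ is proportional to $(1-v^2)^{(k-3)/2}$, and is at least $1/4$ on $[-b,b]$, where $b=k^{-1/2}$. So $\mathbb Ee^2\ge\frac18\int_{-b}^b(\phi-P)^2$, where $P$ is now the $\mathcal L^2(-b,b)$ projection of $\phi$ on polynomials of degree less than $L$.

This $P$ is odd. Since $|\phi|\le2$ on $[-b,b]$, the Legendre expansion gives $|P|\le2L$ there. Bernstein's inequality gives $|P'|\le\Theta:=3L^2\sqrt k$ on $[-b/2,b/2]$. By (10), $|P(v)|\le\Theta v\le\phi(v)/2$ for $0\le v\le\Theta^{-3/2}/4$. Integrating over this interval,

$$31\sqrt\varepsilon\ge c\,\Theta^{-5/2}\ge cL^{-5}k^{-5/4}.$$

Since $L\le2k(2n)^{1/(k-2)}$, we obtain $(2n)^{10/(k-2)}\ge c/(k^{13}\varepsilon)$, which proves the claim. □

**Proof of Theorem 4.4.** Write $x=(a,b)\in I^2$, and let $T_k$ be the Chebyshev polynomial of degree $k$. There are no running costs. Set

$$f_0=(a,u),\qquad f_t=\frac{1-\xi}2(a,u)+\frac{1+\xi}2(u,b)\quad(1\le t<N),\qquad h_N=\gamma\,(b-T_k(a))^2.$$

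From stage $1$ on, the controller proposes an intermediate point and the noise selects one of the two halves. By induction, for $0\le j<N$,

$$J^\circ_{N-j}(a,b)=\gamma2^{-j}\min\sum_{i=1}^{2^j}(y_i-T_k(y_{i-1}))^2,$$

where the minimum is over chains in $I$ with $y_0=a$ and $y_{2^j}=b$.

Put $M=2^{N-1}$ and $D=k^M$. The map $T_k:I\to I$ is $k^2$-Lipschitz, and its $M$-th iterate is $T_D$. Hence $J_0^\circ=0$. For every chain of length $M$, we have $|b-T_D(a)|\le k^{2M}\sum_i|y_i-T_k(y_{i-1})|$. By the Cauchy–Schwarz inequality and (2),

$$\mathcal L(g)\ge\gamma M^{-2}k^{-4M}\,\mathbb E\,(g_0(x_0)-T_D(a))^2.$$

Let $\mu_0$ be uniform on the points $(\cos(j\pi/D),0)$, $0\le j\le D$, at which $T_D$ alternates between $1$ and $-1$. By Lemma 4.1(ii), $g_0(\cdot,0)$ is within $1/2$ of a rational function $R$ of degree at most $n^{C\ell}$ without poles on $I$.

Suppose that $n^{C\ell}\le D/4$. There are at least $D/2$ disjoint pairs of consecutive points. Each pair on which $R$ has the signs of $T_D$ encloses a zero of $R$. So $R$ fails to have the sign of $T_D$ at $D/4$ or more points, and $|g_0-T_D|\ge1/2$ at each of them. Therefore

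$$\mathcal L(g)\ge\gamma M^{-2}k^{-4M}/32.\tag{11}$$

For the analytic class, take $\gamma=49^{-k}$. Since $|T_k(z)|\le5^k$ for $|z|\le2$, the data have the stated bound. With $k=\lfloor\log_{50}(1/\varepsilon)\rfloor$, the right side of (11) exceeds $\varepsilon$ when $\varepsilon$ is small. Thus $n^{C\ell}>k^M/4$, which gives the first assertion.

For $\mathcal C^s$, take $\gamma=(2k)^{-2s}/4$. By Markov's inequality, the derivatives of $h_N$ up to order $s$ are bounded by $1$. Take $k$ to be the integer part of a sufficiently small multiple of $\varepsilon^{-1/(2s+4M)}$. Again $n^{C\ell}>k^M/4$, and $M/(2s+4M)\ge\frac16\min\{1,M/s\}$ gives the second assertion. □
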